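\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmax}{\delta_{\max}}

\title{Price Manipulability in First-Price Auctions:\\ A Proof with Two Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winner of a first-price auction could usually have bid less and still won.
Brustle, D\"utting and Sivan proved that with one unit for sale and i.i.d.\
values from a continuous monotone hazard rate (MHR) distribution, the expected
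percentage saving vanishes as the expected number of participants $\lambda$
grows.

We prove this theorem in a few lines, by counting the bidders above two prices.
The proof uses only the definition of MHR and the inequalities of Markov and
Chebyshev. It applies without change to $k=\lambda^{o(1)}$ units. The
exponential distribution shows that this range is best possible for the MHR
class, which answers a question of the same authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a first-price auction every winner is charged her own bid. This rule is easy
to explain and leaves the auctioneer little room to cheat~\cite{AL20}, but it
rewards bidding below one's value. One hopes that competition makes the reward
negligible in a large market.

Brustle, D\"utting and Sivan~\cite{BDS22} showed that this depends on the tail
of the value distribution. Their main theorem \cite[Theorem~5.2]{BDS22} states
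that the relative saving vanishes in single-unit auctions for every continuous
MHR distribution, even when bidders participate at random. The purpose of this
paper is to give a simpler proof.

\subsection{Our Approach}

Suppose that $k$ units are for sale, and let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the
values of the participants. Against truthful opponents, a winner can lower her
bid from her value to $X_{(k+1)}$. The highest bidder saves the largest
fraction, namely
\begin{equation}\label{eq:delta}
\dmax = 1-\frac{X_{(k+1)}}{X_{(1)}}.
\end{equation}
If no value exceeds a price $t$, and more than $k$ values exceed the discounted
price $(1-\eps)t$, then $\dmax<\eps$. So we look for a price at which expected
demand is tiny, but becomes large after a small discount.

\begin{example}[Exponential bidders]
With $n$ bidders whose values are standard exponential, the expected demand at
price $x$ is $ne^{-x}$. At $t=(1+\eps)\ln n$ it equals $n^{-\eps}$, which tends
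to zero. At $(1-\eps)t=(1-\eps^2)\ln n$ it equals $n^{\eps^2}$, which tends to
infinity.
\end{example}

For any other MHR distribution we again start at the price with expected demand
$n^{-\eps}$. The MHR condition implies that the discount raises demand at least
as much as in the example, and the theorem follows.

\subsection{Discussion}

\noindent 1) \emph{What has been removed?} The proof in~\cite{BDS22} goes
through the medians of the maxima of $n$ and of $\ell n$ draws. It derives a
criterion in terms of these medians by a subsequence argument (Claim~4.1 and
Lemma~4.2 there), checks it for the exponential distribution by l'H\^opital's
rule (Lemma~5.1), and transfers it to MHR distributions using subgradients of an
inverse function. Random participation then takes a comparison between markets
of different sizes and a binomial tail estimate (inequality~(2) and Lemma~2.1).
We need no criterion, no transfer and no comparison of markets. We work in one
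market, obtain an explicit bound, and take limits only in the last line.

\medskip

\noindent 2) \emph{Would classical theory be shorter?} We know of no other
published proof of the theorem, but two can be assembled from known results.
One shows that unbounded MHR tails are rapidly varying, and extends Gnedenko's
theorem on the relative stability of maxima~\cite{Gne43} to the second highest
value. The other transforms the values into exponentials, as in~\cite{BP66}, and
applies R\'enyi's representation of their order statistics~\cite{Ren53}. Each
begins with a tail inequality such as~\eqref{eq:discount} below, continues with
a theorem on order statistics, and must then account for random participation.
In our proof the tail inequality is followed only by Markov's and Chebyshev's
inequalities for two binomial counts.

\subsection{Our Results}

Let $\lambda$ be the expected number of participants, and let $\lambda\to\infty$.
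Theorem~\ref{thm:main} shows that $\EE[\dmax]\to0$ for every continuous MHR
distribution whenever $k=\lambda^{o(1)}$. The case $k=1$ is the main theorem
of~\cite{BDS22}. The complete argument consists of Lemma~\ref{lem:two} and the
proof of Theorem~\ref{thm:main}; nothing else in the paper is needed for it.

The remaining statements are by-products. In~\cite{BDS22} it is noted that the
theorem extends to constant $k$, shown that it fails for $k=\lceil\sqrt n\,\rceil$,
and asked where the boundary lies. We show that for $1\le k\le\lambda$ the
supremum of $\EE[\dmax]$ over continuous MHR distributions is
\[
\frac{\ln k}{\ln\lambda}+O\!\left(\frac{\ln\ln\lambda}{\ln\lambda}\right),
\]
so the boundary is exactly $k=\lambda^{o(1)}$. We also give short proofs of the
other entries in their classification; see Table~\ref{tab:results}. Opponents
bid truthfully throughout. We do not treat the extension to equilibrium bids in
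\cite[Section~6]{BDS22}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Bounded support & Continuous MHR & $\alpha$-strongly regular, $0\le\alpha<1$\\
\midrule
$k=\lambda^{o(1)}$ & yes (Thm.~\ref{thm:bounded}) & yes (Thm.~\ref{thm:main}) & no (Prop.~\ref{prop:pareto})\\
$k=o(\lambda)$ & yes (Thm.~\ref{thm:bounded}) & no (Prop.~\ref{prop:exp}) & no (Prop.~\ref{prop:pareto})\\
$k=\Theta(\lambda)$ & no (Prop.~\ref{prop:unif}) & no (Prop.~\ref{prop:unif}) & no (Prop.~\ref{prop:pareto})\\
\bottomrule
\end{tabular}
\caption{Does $\EE[\dmax]$ tend to zero as $\lambda\to\infty$, for every fixed
distribution in the class and every sequence $k$ in the regime?}
\label{tab:results}
\end{table}

\paragraph{Probabilistic participation.} As in~\cite{BDS22}, each of $n$ agents
shows up with a probability $p$ that may depend on $n$, so that $\lambda=np$.
This costs no extra step, since the number of participants above a price is
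binomial for every $p$.

\subsection{Related Work}

\paragraph{The metric.} Lavi, Sattath and Zohar~\cite{LSZ19} proposed the
relative price change to compare Bitcoin fee mechanisms, and it was studied
further in~\cite{Yao20,DLL20}. The model and the questions considered here come
from~\cite{BDS22}. Hartline, Shah and vonAllmen~\cite{HSV26} study a different
aspect of large multi-unit first-price auctions, their welfare in equilibrium.

\paragraph{Pricing with MHR values.} Inequality~\eqref{eq:discount} is the
classical fact that an increasing failure rate is also increasing on
average~\cite{BP75}. Cai and Daskalakis~\cite{CD11} use a quantile form of it,
and prove that one price is nearly optimal for many i.i.d.\ MHR items. Closest to
our use is the work of Giannakopoulos, Po\c{c}as and Zhu
\cite[Lemma~3.3 and Theorem~4.1]{GPZ}. They apply the same inequality to show that
a slightly discounted high price is very likely to find a buyer. We borrow this
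idea. Their results concern expected revenue, whereas ours concern an expected
ratio.

\paragraph{Extreme values.} Locating an order statistic by counting the draws
above a level is a standard method~\cite{Gne43,LLR83}; see
\cite[Section~6]{IMR17} for the literature on ratios of order statistics. The
top values are also trapped between two levels in~\cite{BDS22}, both for bounded
support and in the median criterion. Our contribution is to fix the ratio of the
two prices in advance and place them so that the MHR inequality applies
directly. The two demands then differ by a power of $\lambda$, which shortens
the proof and gives the full range of $k$.

\subsection{Open Questions}

With $k$ identical units, all winners face the same critical price. Under a
matroid constraint different winners face different ones, and two counts no
longer suffice. We leave open the question, raised in~\cite{BDS22}, of when
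manipulability vanishes in such environments.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting.} There are $n$ unit-demand agents and $k\ge1$ identical
units. Values are i.i.d., nonnegative and not identically zero, with cdf $F$.
Each agent participates with probability $p$, independently of everything else,
and $\lambda=np$. The $k$ highest participating bids win and are paid in full.
Both $p$ and $k$ may depend on $n$, and limits are taken as $n\to\infty$. We
write $k=\lambda^{o(1)}$ if $\ln k/\ln\lambda\to0$.

\paragraph{MHR and strongly regular distributions.} A continuous MHR
distribution has a density $f$ whose hazard rate $h=f/(1-F)$ is nondecreasing on
$\{x\ge0:F(x)<1\}$. On this set $1-F(x)=\exp(-\int_0^x h(u)\,du)$. The support may
be bounded or unbounded, and may start above zero. A distribution is
$\alpha$-strongly regular if $\phi(x)=x-1/h(x)$ satisfies
$\phi(y)-\phi(x)\ge\alpha(y-x)$ for all $y>x$ in the support.

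\paragraph{Relative price change.} Let $X_{(j)}$ be the $j$-th highest value of a
participant, or $0$ if there are fewer than $j$ participants. Define $\dmax$
by~\eqref{eq:delta}; it lies in $[0,1]$ and is nondecreasing in $k$. When
$X_{(1)}=0$ we may give $\dmax$ any fixed value in $[0,1]$, as no result below
depends on this choice.

\paragraph{Demand.} For a price $x\ge0$, let $N(x)$ be the number of participants
with value greater than $x$. It is binomial with parameters $n$ and $p(1-F(x))$.
Its mean is the \emph{expected demand}
\[
D(x)=\lambda\,(1-F(x)),
\]
and its variance is at most $D(x)$.

\subsection{General approach: two prices}

\begin{lemma}\label{lem:two}
Let $t>0$, $\eps\in(0,1)$ and $s=(1-\eps)t$. If $D(s)\ge2k$, then
\[
\EE[\dmax]\le\eps+D(t)+\frac{4}{D(s)}.
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\Pr[N(t)\ge1]\le D(t)$. Since $k\le D(s)/2$,
Chebyshev's inequality gives $\Pr[N(s)\le k]\le4/D(s)$. On these two events we use
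$\dmax\le1$. Outside them $s<X_{(k+1)}\le X_{(1)}\le t$, and so $\dmax<\eps$.
\end{proof}

\section{Warmup: Bounded values}\label{sec:bounded}

When values are bounded, the top of the support serves as the higher price. The
following is Theorem~3.1 of~\cite{BDS22}, with the same choice of prices.

\begin{theorem}\label{thm:bounded}
For every fixed distribution with bounded support, $k=o(\lambda)$ implies
$\EE[\dmax]\to0$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$, let $t>0$ be the largest point of the support, and let
$s=(1-\eps)t$. Then $D(t)=0$, while $D(s)$ is a fixed positive multiple of
$\lambda$. Hence $D(s)/k\to\infty$, and Lemma~\ref{lem:two} gives
$\limsup\EE[\dmax]\le\eps$.
\end{proof}

\section{MHR distributions}\label{sec:mhr}

We come to the main theorem. The higher price now moves with the size of the
market.

\begin{theorem}\label{thm:main}
Let $F$ be a continuous MHR distribution. If $\lambda=np\to\infty$ and
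$k=\lambda^{o(1)}$, in particular if $\lambda\to\infty$ and $k$ is constant, then
$\EE[\dmax]\to0$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$. For $\lambda>1$, continuity gives a price $t>0$ with
$1-F(t)=\lambda^{-1-\eps}$. Let $s=(1-\eps)t$. As $h$ is nondecreasing, its average
over $[0,s]$ is at most its average over $[0,t]$. Thus
\begin{equation}\label{eq:discount}
1-F(s)=e^{-\int_0^s h}\;\ge\;e^{-(1-\eps)\int_0^t h}=(1-F(t))^{1-\eps}.
\end{equation}
So $D(t)=\lambda^{-\eps}$ and $D(s)\ge\lambda^{1-(1+\eps)(1-\eps)}=\lambda^{\eps^2}$.
For large $n$ we have $\lambda^{\eps^2}\ge2k$, and Lemma~\ref{lem:two} gives
\[
\EE[\dmax]\le\eps+\lambda^{-\eps}+4\lambda^{-\eps^2}.
\]
The right-hand side tends to $\eps$, which was arbitrary.
\end{proof}

The bound does not involve $F$, so the convergence is uniform over continuous
MHR distributions. Letting $\eps$ depend on $\lambda$ and $k$ gives a bound for
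finite markets. We have not optimized its lower-order terms.

\begin{proposition}\label{prop:rate}
For every continuous MHR distribution, every $\lambda\ge3$ and every $k\ge1$,
\[
\EE[\dmax]\le\frac{\ln k+2\ln\ln\lambda+4}{\ln\lambda}.
\]
\end{proposition}

\begin{proof}
Let $L=\ln\lambda>1$ and $\eps=\ln(2kL^2)/L>0$. The claim is trivial if $\eps\ge1$.
Otherwise choose $t$ with $D(t)=1/L$ and let $s=(1-\eps)t$.
Inequality~\eqref{eq:discount} holds for any $t>0$ with $F(t)<1$, so
$D(s)\ge\lambda(\lambda L)^{\eps-1}\ge\lambda^{\eps}/L=2kL$. Lemma~\ref{lem:two}
gives $\EE[\dmax]\le\eps+3/L$, and $\ln2+3<4$.
\end{proof}

\section{Distributions that remain manipulable}\label{sec:lower}

In this section we prove the negative entries of Table~\ref{tab:results}. They
show that Theorem~\ref{thm:main} extends neither to strongly regular
distributions nor to more units.

\subsection{Heavier tails}

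We use the Pareto example of \cite[Theorem~5.1]{BDS22}. Its well-known scale
invariance gives the exact limit.

\begin{proposition}\label{prop:pareto}
Let $\alpha\in[0,1)$, $r=1/(1-\alpha)$ and $F(x)=1-x^{-r}$ for $x\ge1$. Then $F$ is
$\alpha$-strongly regular. If $\lambda\to\infty$, then
$\EE[\dmax]\to\frac{1-\alpha}{2-\alpha}$ for $k=1$, and
$\liminf\EE[\dmax]\ge\frac{1-\alpha}{2-\alpha}$ for every sequence $k$.
\end{proposition}

\begin{proof}
We have $\phi(x)=x-x/r=\alpha x$. With probability tending to one, at least two
agents participate. On this event, condition on the set of participants, on
which of them is highest, and on the values of the others. Then $X_{(1)}$ is a
draw from $F$ conditioned to exceed $X_{(2)}$, so $X_{(1)}/X_{(2)}$ has cdf $F$. For
$k=1$ the conditional expectation of $\dmax$ is therefore
\[
1-\int_1^\infty\frac1x\cdot rx^{-r-1}\,dx=\frac1{r+1}=\frac{1-\alpha}{2-\alpha}.
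\]
The last claim follows because $\dmax$ is nondecreasing in $k$.
\end{proof}

\subsection{More units}

Here we reverse the roles of the two counts in Lemma~\ref{lem:two}.

\begin{lemma}\label{lem:reverse}
If $0\le s<t$ and $D(t)>0$, then
\[
\EE[\dmax]\ge\Bigl(1-\frac st\Bigr)\Bigl(1-\frac1{D(t)}-\frac{D(s)}k\Bigr).
\]
\end{lemma}

\begin{proof}
Chebyshev's inequality gives $\Pr[N(t)=0]\le1/D(t)$, and Markov's gives
$\Pr[N(s)>k]\le D(s)/k$. Outside these events $X_{(k+1)}\le s<t<X_{(1)}$, and so
$\dmax\ge1-s/t$.
\end{proof}

\begin{proposition}\label{prop:exp}
For the exponential distribution $F(x)=1-e^{-x}$, every $\lambda\ge3$ and
$1\le k\le\lambda$,
\[
\EE[\dmax]\ge\frac{\ln k-2\ln\ln\lambda-2}{\ln\lambda}.
\]
\end{proposition}

\begin{proof}
Let $L=\ln\lambda$. We may assume $\ln k>2\ln L$, since otherwise the bound is
negative. Take $t=L-\ln L$ and $s=L-\ln k+\ln L$. Then $0<s<t<L$, $D(t)=L$ and
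$D(s)=k/L$. Lemma~\ref{lem:reverse} gives
\[
\EE[\dmax]\ge\frac{t-s}{t}-\frac2L\ge\frac{\ln k-2\ln L-2}{L}.\qedhere
\]
\end{proof}

This matches Proposition~\ref{prop:rate} up to $O(\ln\ln\lambda/\ln\lambda)$. For
instance, with exponential values, $p=1$ and $k=\lceil\sqrt n\,\rceil$, the positive
limit in \cite[Proposition~5.1]{BDS22} equals $1/2$.

\begin{corollary}\label{cor:boundary}
Let $\lambda\to\infty$. Then $\EE[\dmax]\to0$ for every continuous MHR distribution
if and only if $k=\lambda^{o(1)}$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Conversely, suppose that $\EE[\dmax]\to0$ for
the exponential distribution. By monotonicity the same holds with
$k'=\min\{k,\lfloor\lambda\rfloor\}$ units, so $\ln k'/\ln\lambda\to0$ by
Proposition~\ref{prop:exp}. This forces $k'=k$ for large $n$, and hence
$k=\lambda^{o(1)}$.
\end{proof}

Finally, linear supply leaves room for manipulation even for a distribution that
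is both bounded and MHR.

\begin{proposition}\label{prop:unif}
Let values be uniform on $[0,1]$. If $\lambda\to\infty$ and $k\ge c\lambda$ for a
constant $c\in(0,1]$, then $\liminf\EE[\dmax]\ge c/8$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:reverse} with $s=1-c/2$ and $t=1-c/4$. Here $1-s/t\ge c/4$,
$D(t)=c\lambda/4\to\infty$ and $D(s)/k\le1/2$.
\end{proof}

\section{Conclusion}

In a large market with i.i.d.\ continuous MHR values, there is a price that
probably no bidder accepts, while a small fixed discount attracts polynomially
many. If the number of units is subpolynomial, then with high probability all
winners and the highest loser lie between these two prices, and no winner can
save more than the discount.

\end{document}
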